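\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Cy}{\mathcal C}
\newcommand{\En}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pot}{\mathsf{Pot}}
\DeclareMathOperator{\JSD}{JSD}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{The Hidden Convexity of CyclOT:\\ A Kantorovich Theory for Cycle-Consistent Adversarial Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which variational problem the CyclOT objective solves at a fixed action weight $\lambda$. The objective combines quadratic action, Jensen--Shannon endpoint penalties, and a cycle loss that composes the two unknown maps. We prove that it has an exact convex relaxation over three-point plans, with a dual problem whose discriminators act on pairs. ReLU networks approach the relaxed minimum. Three consequences follow. Under exact cycle consistency there is a unique minimizing pair, governed by the exponential cost $e^{\lambda\|x-y\|^2/2}$. For every positive cycle weight, we compute the optimal value to second order in $\lambda$. The coefficient involves a screened Poisson problem on the graph of the Brenier map, and the measures need only be absolutely continuous and compactly supported. Finally, at any finite discriminator level, the cycle loss does not change the infimum over universal generators. For any two distinct measures of full support and small $\lambda$, the neural values therefore do not converge to the Jensen--Shannon value, and the minimizers assumed in the CyclOT recovery theorem do not exist at large discriminator levels.
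\end{abstract}

\tableofcontents

\section{Introduction}

Cycle-consistent adversarial training~\cite{zhu} learns two maps between unpaired distributions $\mu_0$ and $\mu_1$. Each map is asked to match its target and to undo the other. Many pairs meet both requirements~\cite{moriakov}, and a transport cost is a natural way to choose among them~\cite{bezenac}. The CyclOT method of Xu et al.~\cite{xu} does so by minimizing
\[
\lambda\A(f,g)+\widehat\B_m(f,g)+\Cy(f,g),
\]
where $\A$ is the quadratic action, $\widehat\B_m$ is a Jensen--Shannon penalty computed with discriminators of level $m$, and $\Cy$ is the cycle loss. Assuming that minimizers exist, Xu et al.\ prove that they approach the Brenier maps as $m\to\infty$ and $\lambda\to0$.

That theorem does not isolate the effect of the cycle loss, since the same limit is obtained without it. The effect must be sought at positive $\lambda$, where the three terms compete. In optimal transport, such questions are answered by passing from maps to plans. The obstacle here is that $\Cy$ contains $g\circ f$, which does not depend continuously on the plans of $f$ and $g$. We therefore ask: \emph{does the CyclOT objective have a Kantorovich formulation, and what does it say about the cycle loss?}

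It has one. The map $y\mapsto(y,g(y))$ is injective, so for $X\sim\mu_0$ and $Y\sim\mu_1$ the divergence between the laws of $f(X)$ and $Y$ equals the divergence between the laws of
\[
\bigl(f(X),g(f(X))\bigr)\qquad\text{and}\qquad\bigl(Y,g(Y)\bigr).
\]
After this substitution, the whole objective is a convex function of the laws of $(X,f(X),g(f(X)))$ and $(Y,g(Y),f(g(Y)))$. We show that allowing arbitrary laws of triples does not lower its infimum.

\subsection{Our contributions}

We give the cycle loss a weight $\kappa\in[0,\infty]$. CyclOT has $\kappa=1$.

\begin{enumerate}[leftmargin=*]
\item \textbf{An exact convex relaxation.} With the true Jensen--Shannon divergence, the lower semicontinuous envelope of the objective is an explicit convex functional, and strong duality holds. See Theorem~\ref{thm:relax}.

\item \textbf{The solution under exact cycle consistency.} For $\kappa=\infty$ and every $\lambda$, there is a unique minimizing pair of maps, given by potentials for an exponential cost. See Theorem~\ref{thm:hard}.

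\item \textbf{Sharp annealing asymptotics.} For $\kappa>0$ we determine the optimal value up to $o(\lambda^2)$. The cycle loss of near-minimizers is $O(\lambda^2)$, with an identified coefficient, whereas the comparison argument of~\cite{xu} gives $O(\lambda)$. See Theorem~\ref{thm:exp} and Corollary~\ref{cor:terms}.

\item \textbf{A gap between neural and true divergences.} At finite discriminator level the cycle loss disappears from the infimum. We compute the resulting gap to leading order and show that the attainment hypothesis of~\cite[Theorem~4.4]{xu} fails, for uniformly dense generator classes, whenever the two measures are distinct and have full support. See Theorem~\ref{thm:finite}.
\end{enumerate}

\subsection{Related work}

\paragraph{Theory of Cycle Consistency.}
Moriakov, Adler and Teuwen~\cite{moriakov} describe the zero set of the CycleGAN loss and prove perturbation bounds. Sim et al.~\cite{sim} derive cycle-consistent losses from Kantorovich duality for a cost containing the generators. Zhang et al.~\cite{zhang} interpret such losses as unbalanced Gromov--Monge divergences. These formulations remain minimizations over maps. To our knowledge, no exact convex formulation was known.

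\paragraph{Relaxation of Monge Problems.}
Pratelli~\cite{pratelli} proved that the Monge and Kantorovich values agree for continuous costs and atomless sources. Costs involving iterates of a periodic measure-preserving map are treated in~\cite{colombo,ghoussoub}, and plans with equal initial and final marginals describe Mather measures~\cite{bernard}. These are the closest predecessors of Theorem~\ref{thm:relax}. Our maps need not preserve the measures, and the approximation must reproduce the divergence that quantifies this failure.

\paragraph{Unbalanced Transport and Joint Discriminators.}
For $\kappa=\infty$ our relaxed problem is a semi-coupling problem in the sense of Chizat et al.~\cite{chizat}, and its divergence term is that of BiGAN and ALI~\cite{donahue,dumoulin}. Its analysis follows entropy-transport duality~\cite{lms} and the differentiation argument of Gangbo and McCann~\cite{gangbo}. For finite $\kappa$ we use Sobolev spaces with respect to a measure~\cite{bbs} and the familiar comparison of $W_2$ with a negative Sobolev norm~\cite{peyre}.

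\paragraph{Hidden Information.}
Chu, Zhmoginov and Sandler~\cite{chu} observed that CycleGAN can satisfy its cycle loss by hiding the input in a small perturbation of the output. Arora, Risteski and Zhang~\cite{arz} use a related mechanism against bounded discriminators in encoder--decoder GANs. This idea underlies Lemma~\ref{lem:borel}, which also gives the exact Jensen--Shannon cost of such an encoding.

\subsection{Organization}
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:relax} proves the relaxation theorem. Sections~\ref{sec:hard}, \ref{sec:exp} and~\ref{sec:finite} treat exact cycle consistency, small action weights, and finite discriminator levels. One approximation lemma is proved in the appendix.

\section{Problem Setup \& Notation}\label{sec:setup}

\subsection{Quadratic optimal transport}

Let $\X\subset\R^d$ be compact and convex, with nonempty interior and diameter $D_\X$. Let $\mu_0\ne\mu_1$ be absolutely continuous probability measures on $\X$. Put $c(x,y)=\frac12\|x-y\|^2$ and $W=W_2(\mu_0,\mu_1)$. By Brenier's theorem~\cite{villani}, the optimal plan is unique and has the form
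\[
\pi^\star=(\Id,T^\star)_\#\mu_0=(S^\star,\Id)_\#\mu_1 .
\]
We write $\|\cdot\|_\star$ for the norm of $L^2(\pi^\star)$.

Let $\Pot$ be the nonempty set of Lipschitz pairs $(\varphi,\psi)$ on $\X$ with
\[
\varphi(x)+\psi(y)\le c(x,y),\qquad \int\varphi\,d\mu_0+\int\psi\,d\mu_1=\tfrac12W^2 .
\]
For such a pair, $\varphi(x)+\psi(y)=c(x,y)$ on $\supp\pi^\star$. At an interior point $x$ where $\varphi$ is differentiable, this equality forces $y=x-\nabla\varphi(x)$. Hence, for $\mu_0$-a.e.\ $x$, it holds exactly when $y=T^\star(x)$. The symmetric statement holds for $S^\star$.

\subsection{Jensen--Shannon divergence}

For finite nonnegative measures $P=a\tau$ and $Q=b\tau$ on a compact metric space $Z$, let
\[
\JSD(P,Q)=\int j(a,b)\,d\tau,\qquad j(a,b)=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b},
\]
with $0\log0=0$. We use four standard properties; see~\cite{lms} for background.

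\begin{enumerate}[label=(J\arabic*),leftmargin=*]
\item $\JSD(P,Q)=\sup\frac12\int\log(1-s)\,dP+\frac12\int\log(1+s)\,dQ$, with the supremum over $s\in C(Z;(-1,1))$. In particular, $\JSD$ is jointly convex and weakly lower semicontinuous.
\item For a Markov kernel $N$, $\JSD(PN,QN)\le\JSD(P,Q)$. Equality holds if the input is a Borel function of the output.
\item $\JSD$ is uniformly continuous in total variation on pairs of probability measures. Indeed, by continuity and homogeneity of $j$, for each $\eta>0$ there is $C_\eta$ with
\[
|j(a,b)-j(a',b')|\le\eta(a+b+a'+b')+C_\eta(|a-a'|+|b-b'|).
\]
\item $j(1+\alpha,1+\beta)=\frac18(\alpha-\beta)^2+O(|\alpha|^3+|\beta|^3)$ near $(0,0)$.
\end{enumerate}

The neural divergence $\widehat{\JSD}_m$ on $\X$ restricts (J1) to $s=2D-1$ with $D\in\mathcal D_m$. We assume property (D) of~\cite{xu}: the classes $\mathcal D_m$ increase and contain the constant $1/2$, their union is uniformly dense in $C(\X;(0,1))$, and at each level the families $\{\log D\}$ and $\{\log(1-D)\}$ are compact in $C(\X)$. Then $\widehat{\JSD}_m$ is weakly continuous~\cite[Proposition~4.3]{xu}, and it increases to $\JSD$ by (J1).

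\subsection{The population objective}

A \emph{pair} consists of two everywhere defined Borel maps $f,g:\X\to\X$. Set
\begin{align*}
\A(f,g)&=\int c(x,f(x))\,d\mu_0+\int c(g(y),y)\,d\mu_1,\\
\B(f,g)&=\JSD(f_\#\mu_0,\mu_1)+\JSD(g_\#\mu_1,\mu_0),\\
\Cy(f,g)&=\int\|g(f(x))-x\|^2\,d\mu_0+\int\|f(g(y))-y\|^2\,d\mu_1 .
\end{align*}
For $\lambda>0$ and $\kappa\in[0,\infty]$, with the convention $\infty\cdot0=0$, define
\[
\En^\kappa_\lambda=\lambda\A+\B+\kappa\Cy,\qquad V(\lambda,\kappa)=\inf_{(f,g)}\En^\kappa_\lambda(f,g).
\]
Replacing $\JSD$ by $\widehat{\JSD}_m$ gives $\widehat\B_m$ and $\En^\kappa_{\lambda,m}$. The objective of~\cite{xu} is $\En^1_{\lambda,m}$.

\section{Exact Convex Relaxation}\label{sec:relax}

\subsection{Three-point plans}

Let $\Gamma$ be the set of $\gamma=(\gamma_0,\gamma_1)\in\mathcal P(\X^3)^2$ such that $\gamma_i$ has first marginal $\mu_i$. It is convex and weakly compact. Denote the coordinates by $(z_0,z_1,z_2)$, and the laws of $(z_0,z_1)$ and $(z_1,z_2)$ under $\gamma_i$ by $\gamma_i^{01}$ and $\gamma_i^{12}$. Define
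\begin{equation}\label{eq:K}
\K^\kappa_\lambda(\gamma)=\sum_{i=0}^1\Bigl[\int L\,d\gamma_i+\JSD(\gamma_i^{12},\gamma_{1-i}^{01})\Bigr],\qquad L=\lambda c(z_0,z_1)+\kappa\|z_2-z_0\|^2 .
\end{equation}
A pair induces the plan
\[
\gamma[f,g]=\bigl((\Id,f,g\circ f)_\#\mu_0,\ (\Id,g,f\circ g)_\#\mu_1\bigr).
\]
For this plan, $\gamma_0^{12}$ and $\gamma_1^{01}$ are the images of $f_\#\mu_0$ and $\mu_1$ under $(\Id,g)$. Thus (J2), used in both directions, gives
\begin{equation}\label{eq:lift}
\K^\kappa_\lambda(\gamma[f,g])=\En^\kappa_\lambda(f,g).
\end{equation}

\subsection{Approximation ingredients}

The first lemma realizes an arbitrary plan by maps, up to a small displacement and with no change in the divergence terms. It stores an entire random future in the position of a point within a small cell.

\begin{lemma}[Realization by Borel maps]\label{lem:borel}
For every $\gamma\in\Gamma$ there are pairs $(f_n,g_n)$ with $\gamma[f_n,g_n]\rightharpoonup\gamma$ and
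\[
\B(f_n,g_n)=\JSD(\gamma_0^{12},\gamma_1^{01})+\JSD(\gamma_1^{12},\gamma_0^{01})\qquad\text{for all }n.
\]
If both $\gamma_i$ are concentrated on $\{z_2=z_0\}$, we can also arrange that $\Cy(f_n,g_n)=0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Extension to paths.}
Disintegrate $\gamma_i=\gamma_i^{01}(dz_0,dz_1)\,k_i(z_0,z_1;dz_2)$, with Borel kernels $k_i$ defined on all of $\X^2$. Let $\Omega=\X^{\{0,1,2,\dots\}}$, and let $\sigma$ be the left shift. For $\rho\in\mathcal P(\X^2)$, let $M_i\rho$ be the law of the sequence that starts with $(z_0,z_1)\sim\rho$ and draws $z_{r+2}$ from $k_{(i+r)\bmod2}(z_r,z_{r+1};\cdot)$. Put $\mathbb P_i=M_i\gamma_i^{01}$.

Under $\mathbb P_i$ the first three coordinates have law $\gamma_i$, and $\sigma_\#\mathbb P_i=M_{1-i}\gamma_i^{12}$. The kernel $M_{1-i}$ retains its input, so (J2) gives
\begin{equation}\label{eq:path}
\JSD(\sigma_\#\mathbb P_i,\mathbb P_{1-i})=\JSD(\gamma_i^{12},\gamma_{1-i}^{01}).
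\end{equation}

\smallskip\noindent\textbf{Step 2: Encoding paths as points.}
Partition $\X$ into finitely many uncountable Borel sets $A$ of diameter at most $1/n$, for example the Voronoi cells of a fine net of interior points. We use two isomorphism theorems~\cite[Theorems~15.6 and~17.41]{kechris}. Any two uncountable standard Borel spaces are Borel isomorphic. If they carry atomless measures of the same finite positive mass, the isomorphism can be chosen to preserve the measures.

Since $\mu_i$ is atomless, so is $\mathbb P_i$, and $\mathbb P_i(z_0\in A)=\mu_i(A)$. Applying these theorems to $\{z_0\in A\}$ and $A$, cell by cell, gives Borel isomorphisms $\Theta_i:\Omega\to\X$ with
\[
(\Theta_i)_\#\mathbb P_i=\mu_i,\qquad\|\Theta_i(z)-z_0\|\le1/n\quad\text{for every }z\in\Omega.
\]
Set
\[
f_n=\Theta_1\circ\sigma\circ\Theta_0^{-1},\qquad g_n=\Theta_0\circ\sigma\circ\Theta_1^{-1}.
\]
The formula for $\B$ follows from~\eqref{eq:path} and (J2). The $i$th component of $\gamma[f_n,g_n]$ is the law under $\mathbb P_i$ of $(\Theta_i(z),\Theta_{1-i}(\sigma z),\Theta_i(\sigma^2z))$. Each coordinate is within $1/n$ of the corresponding coordinate of $(z_0,z_1,z_2)$, which proves weak convergence.

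For the last assertion choose $k_i(z_0,z_1;\cdot)=\delta_{z_0}$. Then $\sigma^2z=z$ almost surely under both $\mathbb P_i$.
\end{proof}

Uniform approximation alone does not control $\B$, so the passage to networks needs a separate argument.

\begin{lemma}[Approximation by ReLU networks]\label{lem:relu}
For every pair $(f,g)$ there are ReLU networks $f_n,g_n:\X\to\X$ with $\gamma[f_n,g_n]\rightharpoonup\gamma[f,g]$ and $\limsup_n\B(f_n,g_n)\le\B(f,g)$.
\end{lemma}

The proof is in Appendix~\ref{app:relu}.

\subsection{Relaxation \& duality}

For $s=(s_0,s_1)\in C(\X^2;(-1,1))^2$, define the continuous functions
\begin{equation}\label{eq:Phi}
\Phi_i^s(z_0)=\min_{z_1,z_2\in\X}\Bigl\{L(z_0,z_1,z_2)+\tfrac12\log\bigl(1+s_i(z_0,z_1)\bigr)+\tfrac12\log\bigl(1-s_{1-i}(z_1,z_2)\bigr)\Bigr\}.
\end{equation}

\begin{theorem}[Kantorovich Formulation of CyclOT]\label{thm:relax}
Let $\lambda>0$ and $\kappa\in[0,\infty]$. The functional $\K^\kappa_\lambda$ is convex and weakly lower semicontinuous. For every $\gamma\in\Gamma$ there are pairs with
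\[
\gamma[f_n,g_n]\rightharpoonup\gamma,\qquad\En^\kappa_\lambda(f_n,g_n)\to\K^\kappa_\lambda(\gamma).
\]
If $\kappa<\infty$, they can be taken to be ReLU networks. Moreover,
\begin{equation}\label{eq:dual}
V(\lambda,\kappa)=\min_{\gamma\in\Gamma}\K^\kappa_\lambda(\gamma)=\sup_s\Bigl\{\int\Phi_0^s\,d\mu_0+\int\Phi_1^s\,d\mu_1\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Convexity and lower semicontinuity follow from (J1). By~\eqref{eq:lift}, any sequence with $\gamma[f_n,g_n]\rightharpoonup\gamma$ therefore satisfies $\liminf\En^\kappa_\lambda(f_n,g_n)\ge\K^\kappa_\lambda(\gamma)$.

If $\kappa<\infty$, then $L$ is continuous. Lemmas~\ref{lem:borel} and~\ref{lem:relu} and a diagonal argument give ReLU networks with the matching upper bound. If $\kappa=\infty$, use the sequence of Lemma~\ref{lem:borel}, with $\Cy=0$ whenever $\K^\infty_\lambda(\gamma)$ is finite. Compactness of $\Gamma$ now gives the first equality in~\eqref{eq:dual}.

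By (J1), $\K^\kappa_\lambda(\gamma)=\sup_s\sum_i\int\ell_i^s\,d\gamma_i$, where $\ell^s_i$ is the expression in braces in~\eqref{eq:Phi}. For $\kappa=\infty$, restrict to the compact convex set of plans on $\{z_2=z_0\}$. The sum is affine and continuous in $\gamma$, and concave and continuous in $s$. Sion's minimax theorem~\cite{sion} lets us exchange the minimum and the supremum. For fixed $s$, a measurable selection of minimizers in~\eqref{eq:Phi} shows that the minimum over $\gamma$ equals $\sum_i\int\Phi_i^s\,d\mu_i$.
\end{proof}

For $\kappa<\infty$ the proof uses only the continuity of $L$. It therefore also covers the $\ell^1$ cycle loss of~\cite{zhu} and any continuous transport cost.

We record two inequalities for later use. Formula~\eqref{eq:K} makes sense for any finite nonnegative measures $\gamma_0,\gamma_1$ on $\X^3$. If their first marginals are $\nu_0,\nu_1$, then (J1) gives
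\begin{equation}\label{eq:weak}
\int\Phi_0^s\,d\nu_0+\int\Phi_1^s\,d\nu_1\le\K^\kappa_\lambda(\gamma).
\end{equation}
Next, test~\eqref{eq:Phi} with $(x,y,x)$ and $(y,x,y)$. Writing $s_0=s_0(x,y)$ and $s_1=s_1(y,x)$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:two}
e^{\Phi_0^s(x)}+e^{\Phi_1^s(y)}\le e^{\lambda c(x,y)}\Bigl(\sqrt{(1+s_0)(1-s_1)}+\sqrt{(1+s_1)(1-s_0)}\Bigr)\le2e^{\lambda c(x,y)}.
\end{equation}

\section{Exact Cycle Consistency \& the Exponential Cost}\label{sec:hard}

When $\kappa=\infty$, inequality~\eqref{eq:two} is the only dual constraint. Put $H(z)=2e^{\lambda\|z\|^2/2}$, and note that $\nabla H$ is a homeomorphism of $\R^d$.

\begin{theorem}[Unique Minimizer under Exact Cycle Consistency]\label{thm:hard}
For every $\lambda>0$,
\[
V(\lambda,\infty)=\max\Bigl\{\int\log u\,d\mu_0+\int\log v\,d\mu_1:\ u,v\in C(\X;[0,\infty)),\ u(x)+v(y)\le H(x-y)\Bigr\},
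\]
and the maximum is attained by Lipschitz functions $u,v$. The objective $\En^\infty_\lambda$ has a minimizing pair. It is unique up to $\mu_0$- and $\mu_1$-null sets, respectively, and is given by
\begin{equation}\label{eq:maps}
f(x)=x-(\nabla H)^{-1}(\nabla u(x)),\qquad g(y)=y-(\nabla H)^{-1}(\nabla v(y)).
\end{equation}
If $\lambda D_\X^2<2\log(5/4)$, then $f$ is an optimal transport map from $u^{-1}\mu_0$ to $v^{-1}\mu_1$ for the cost $e^{\lambda\|x-y\|^2/2}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Duality.}
A plan of finite energy consists of the law of $(x,y,x)$ under some $\pi_0\in\mathcal P(\X^2)$ and the law of $(y,x,y)$ under some $\pi_1\in\mathcal P(\X^2)$. Here $\pi_0$ has $x$-marginal $\mu_0$, and $\pi_1$ has $y$-marginal $\mu_1$. Write $\tau=\pi_0+\pi_1$, $\pi_0=a\tau$ and $\pi_1=b\tau$, so that $a+b=1$. Then
\[
\K^\infty_\lambda=\lambda\int c\,d\tau+2\JSD(\pi_0,\pi_1)=\int\bigl[a\log(aH)+b\log(bH)\bigr]\,d\tau,
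\]
where $H=H(x-y)$. For feasible $u,v$, Gibbs' inequality gives
\[
a\log u(x)+b\log v(y)\le a\log(aH)+b\log(bH),
\]
with equality exactly when
\begin{equation}\label{eq:slack}
u(x)=aH(x-y),\qquad v(y)=bH(x-y).
\end{equation}
So the supremum is at most $V(\lambda,\infty)$. Equations~\eqref{eq:dual} and~\eqref{eq:two} give the reverse inequality.

Taking $x=y$ shows that feasible functions are at most $2$. Replace $u$ by $\min_y[H(\cdot-y)-v(y)]$, and then $v$ in the same way. This preserves feasibility, decreases neither function, and bounds both Lipschitz constants. The Arzel\`a--Ascoli theorem and Fatou's lemma give a Lipschitz maximizer $(u,v)$. Its value is finite, so $u>0$ $\mu_0$-a.e.\ and $v>0$ $\mu_1$-a.e.

\smallskip\noindent\textbf{Step 2: Optimal plans lie on graphs.}
Define $f$ by~\eqref{eq:maps} at interior points where $u$ is positive and differentiable and the formula takes a value in $\X$. Put $f(x)=x$ elsewhere, and define $g$ likewise.

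Every optimal plan satisfies~\eqref{eq:slack} $\tau$-a.e. Thus $u(x)+v(y)=H(x-y)$ $\tau$-a.e. At an interior differentiability point of $u$, this forces $\nabla u(x)=\nabla H(x-y)$. Rademacher's theorem gives $\pi_0=(\Id,f)_\#\mu_0$ and, symmetrically, $\pi_1=(g,\Id)_\#\mu_1$. This proves uniqueness.

\smallskip\noindent\textbf{Step 3: The maps are inverse.}
On $\{b>0\}$ we have $\pi_0\ll\pi_1$, so there $x=g(y)$ holds $\pi_0$-a.e. On $\{b=0\}$, equation~\eqref{eq:slack} gives $v(y)=0$ and $H(x-y)=u(x)\le2$, so $x=y=g(y)$. Hence $g\circ f=\Id$ $\mu_0$-a.e. The other identity is symmetric. The optimal plan is therefore $\gamma[f,g]$, and $(f,g)$ is a minimizer.

Finally, let $\lambda D_\X^2<2\log(5/4)$. If $u$ took the value $2$, feasibility would give $v<1/2$ everywhere, and hence $V(\lambda,\infty)<0$. This is impossible, and the same applies to $v$. By the previous paragraph, $a,b>0$ $\tau$-a.e. The measure $\tau/H=\pi_0/u=\pi_1/v$ then has marginals $u^{-1}\mu_0$ and $v^{-1}\mu_1$. It is concentrated on $\{u(x)+v(y)=H(x-y)\}$, so it is optimal for the cost $H$.
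\end{proof}

\section{Sharp Asymptotics under Action-Weight Annealing}\label{sec:exp}

\subsection{A screened Poisson problem on the Brenier graph}

For $0<\kappa<\infty$, define
\[
\Sigma=\inf_{(\varphi,\psi)\in\Pot}\|\varphi(x)-\psi(y)\|_\star^2,\qquad
R_\kappa=\inf_{h\in C^\infty(\R^{2d})}\Bigl\{\|c-h\|_\star^2+\frac1{16\kappa}\|\nabla h\|_\star^2\Bigr\}.
\]
Also set $R_\infty=0$ and $R_0=\Var_{\pi^\star}(c)$.

Let $\mathbb H$ be the closure of $\{(h,\nabla h):h\in C^\infty(\R^{2d})\}$ in $L^2(\pi^\star;\R\times\R^{2d})$. The problem defining $R_\kappa$ is a Hilbert space projection, so all minimizing sequences converge to one element $(h_\kappa,\xi_\kappa)\in\mathbb H$. The function $h_\kappa$ is bounded. Indeed, composing $h$ with a bounded smooth $1$-Lipschitz function that fixes $[0,D_\X^2]$ pointwise increases neither term. Put
\[
\theta=c-h_\kappa,\qquad w=\frac{\xi_\kappa}{16\kappa}.
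\]
The Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
\int\theta\zeta\,d\pi^\star=\int\langle w,\xi\rangle\,d\pi^\star\qquad\text{for all }(\zeta,\xi)\in\mathbb H.
\end{equation}
This is the weak form of $h-(16\kappa)^{-1}\Delta_{\pi^\star}h=c$, where $\Delta_{\pi^\star}$ is the Laplacian associated with $\pi^\star$. Testing with $(1,0)$ and $(h_\kappa,\xi_\kappa)$ gives
\begin{equation}\label{eq:R}
\int\theta\,d\pi^\star=0,\qquad\int c\,\theta\,d\pi^\star=\|\theta\|_\star^2+16\kappa\|w\|_\star^2=R_\kappa .
\end{equation}
For $\kappa=\infty$ we put $\theta=0$ and $w=0$.

\subsection{Second-order expansion}

\begin{theorem}[Second-Order Expansion of the Optimal Value]\label{thm:exp}
For every $\kappa\in(0,\infty]$, as $\lambda\downarrow0$,
\[
V(\lambda,\kappa)=\lambda W^2-\lambda^2(\Sigma+R_\kappa)+o(\lambda^2).
\]
\end{theorem}

The Brenier map may be discontinuous and the potentials need not be unique, so we do not perturb $T^\star$. For the lower bound we exhibit discriminators. For the upper bound we test nearly optimal discriminators against plans whose first marginals differ slightly from $\mu_0$ and $\mu_1$.

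\begin{proof}
\textbf{Step 1: Lower bound.}
Let $\kappa<\infty$. Fix $(\varphi,\psi)\in\Pot$ and a smooth $h$. For small $\lambda$, set
\[
s_0(x,y)=\lambda\bigl(2\varphi(x)-h(x,y)\bigr),\qquad s_1(y,x)=\lambda\bigl(2\psi(y)-h(x,y)\bigr).
\]
Consider~\eqref{eq:Phi} for $i=0$ at the triple $(x,y,x')$, and let $r=\|x'-x\|$. Taylor's formula in $x'$ gives, with a uniform constant $C$,
\[
\tfrac12\log(1-s_1(y,x'))\ge\tfrac12\log(1-s_1(y,x))-\bigl(\tfrac\lambda2\|\nabla_xh(x,y)\|+C\lambda^2\bigr)r-C\lambda r^2 .
\]
After adding $\kappa r^2$, the terms containing $r$ are at least $-\lambda^2\|\nabla_xh\|^2/(16\kappa)-O(\lambda^3)$. Moreover, abbreviating $\varphi=\varphi(x)$ and $\psi=\psi(y)$,
\[
\tfrac12\log\bigl[(1+s_0(x,y))(1-s_1(y,x))\bigr]=\lambda(\varphi-\psi)-\tfrac{\lambda^2}2\bigl[(\varphi-\psi)^2+(\varphi+\psi-h)^2\bigr]+O(\lambda^3).
\]
Therefore
\[
\Phi_0^s(x)\ge2\lambda\varphi(x)+\lambda^2\min_y\Bigl\{\frac{c(x,y)-\varphi(x)-\psi(y)}\lambda-q(x,y)\Bigr\}-O(\lambda^3),
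\]
where $q=\frac12(\varphi-\psi)^2+\frac12(\varphi+\psi-h)^2+\|\nabla_xh\|^2/(16\kappa)$ is continuous.

For $\mu_0$-a.e.\ $x$, the nonnegative numerator vanishes exactly at $y=T^\star(x)$. The minimum thus converges boundedly to $-q(x,T^\star(x))$. The same argument applies to $\Phi_1^s$, with $2\lambda\psi$ and $\nabla_yh$. Adding the two bounds and using~\eqref{eq:dual}, we get
\[
V(\lambda,\kappa)\ge\lambda W^2-\lambda^2\Bigl(\|\varphi-\psi\|_\star^2+\|c-h\|_\star^2+\frac{\|\nabla h\|_\star^2}{16\kappa}\Bigr)-o(\lambda^2).
\]
For $\kappa=\infty$ we have $x'=x$, the gradient term is absent, and we take $h=c$. For $\kappa=0$ the computation is valid with constant $h$, again without the gradient term. Optimizing over $(\varphi,\psi)$ and $h$ gives
\begin{equation}\label{eq:lower}
V(\lambda,\kappa)\ge\lambda W^2-\lambda^2(\Sigma+R_\kappa)-o(\lambda^2)\qquad\text{for all }\kappa\in[0,\infty].
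\end{equation}

\smallskip\noindent\textbf{Step 2: Compactness of the dual functions.}
Now let $\kappa>0$. Take a sequence $\lambda\downarrow0$ along which $(V(\lambda,\kappa)-\lambda W^2)/\lambda^2$ tends to its upper limit. For each $\lambda$, choose $s$ within $\lambda^3$ of the supremum in~\eqref{eq:dual}. Write $\Phi_i=\Phi_i^s$ and $t_i=\int\Phi_i\,d\mu_i$.

By~\eqref{eq:lower}, $t_0+t_1\ge\lambda W^2-O(\lambda^2)$. Take logarithms in~\eqref{eq:two}, integrate against $\pi^\star$, and apply Jensen's inequality. This gives
\[
t_0+t_1+2\log\cosh\frac{t_0-t_1}2\le\lambda W^2 .
\]
Hence $t_0,t_1=O(\lambda)$. Inequality~\eqref{eq:two} also implies $\Phi_0(x)+\Phi_1(y)\le2\lambda c(x,y)$. Define
\[
\psi_\lambda(y)=\min_x\Bigl\{c(x,y)-\frac{\Phi_0(x)}{2\lambda}\Bigr\},\qquad\varphi_\lambda(x)=\min_y\{c(x,y)-\psi_\lambda(y)\}.
\]
These functions are $D_\X$-Lipschitz and satisfy
\[
\varphi_\lambda\ge\frac{\Phi_0}{2\lambda},\qquad\psi_\lambda\ge\frac{\Phi_1}{2\lambda},\qquad\int\varphi_\lambda\,d\mu_0+\int\psi_\lambda\,d\mu_1\le\frac{W^2}2 .
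\]
The two nonnegative differences therefore have integrals $O(\lambda)$. In particular, $\varphi_\lambda$ and $\psi_\lambda$ have bounded means. Along a subsequence they converge uniformly to some $(\varphi,\psi)\in\Pot$. With $p(x,y)=\varphi(x)-\psi(y)$, we obtain
\begin{equation}\label{eq:conv}
\frac{\Phi_0(x)-\Phi_1(y)}{2\lambda}\longrightarrow p\qquad\text{in }L^1(\pi^\star).
\end{equation}

\smallskip\noindent\textbf{Step 3: A Markov chain on the Brenier graph.}
For small $t$, the measures $\rho_t=(1-t\theta)\pi^\star$ are probability measures. By~\eqref{eq:EL}, they solve the continuity equation in $\R^{2d}$ with velocity $-w/(1-t\theta)$. The $W_2$-speed of such a curve is at most the $L^2(\rho_t)$ norm of its velocity~\cite[Theorem~8.3.1]{ags}. Hence
\[
W_2(\pi^\star,\rho_{2\lambda})\le2\lambda\|w\|_\star+O(\lambda^2).
\]
Let $k$ be the kernel of an optimal coupling from $\pi^\star$ to $\rho_{2\lambda}$. Let $\omega_r=(X_r,Y_r)$, $r=0,1,2$, be the Markov chain with kernel $k$ and $\omega_0\sim\pi^\star$. The law of $\omega_1$ has density $1+O(\lambda)$ with respect to $\pi^\star$. Thus both steps have mean square length at most $4\lambda^2\|w\|_\star^2+O(\lambda^3)$, and
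\begin{equation}\label{eq:steps}
\E\|\omega_1-\omega_0\|^2=O(\lambda^2),\qquad\E\|\omega_2-\omega_0\|^2\le16\lambda^2\|w\|_\star^2+O(\lambda^3).
\end{equation}
For $\kappa=\infty$ the chain is constant.

Define two finite nonnegative measures on $\X^3$ by
\begin{align*}
\int F\,d\gamma_0&=\E\bigl[(1+\lambda p(\omega_0))\,F(X_0,Y_1,X_2)\bigr],\\
\int F\,d\gamma_1&=\E\bigl[(1-\lambda p(\omega_0))\,F(Y_0,X_1,Y_2)\bigr].
\end{align*}
We estimate the three parts of $\K^\kappa_\lambda(\gamma)$.

\emph{Cycle terms.} By~\eqref{eq:steps}, they total at most $16\kappa\lambda^2\|w\|_\star^2+O(\lambda^3)$. They vanish if $\kappa=\infty$.

\emph{Action terms.} Since $c(X_0,Y_1)-c(X_1,Y_0)$ is $O(\lambda)$ in $L^1$, removing the weights changes their sum by $O(\lambda^3)$. Also,
\[
c(X_0,Y_1)+c(X_1,Y_0)=c(\omega_0)+c(\omega_1)+\langle X_1-X_0,Y_1-Y_0\rangle .
\]
By~\eqref{eq:R} and~\eqref{eq:steps}, the action terms total $\lambda W^2-2\lambda^2R_\kappa+O(\lambda^3)$.

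\emph{Divergence terms.} Define the bounded function $\tilde p$ by $\tilde p(\omega_1)=\E[p(\omega_0)\mid\omega_1]$. Since $p$ is Lipschitz, \eqref{eq:steps} gives $\|\tilde p-p\|_\star=O(\lambda)$. Let $N$ be the kernel that, from $(x,y)$, draws $(x',y')\sim k(x,y;\cdot)$ and returns $(y,x')$. By the Markov property,
\[
\gamma_0^{12}=\bigl[(1+\lambda\tilde p)(1-2\lambda\theta)\pi^\star\bigr]N,\qquad\gamma_1^{01}=\bigl[(1-\lambda p)\pi^\star\bigr]N .
\]
Properties (J2) and (J4) give
\[
\JSD(\gamma_0^{12},\gamma_1^{01})\le\tfrac12\lambda^2\|p-\theta\|_\star^2+O(\lambda^3).
\]
The kernel that returns $(x,y')$ gives the same bound for $\JSD(\gamma_1^{12},\gamma_0^{01})$, with $p+\theta$ in place of $p-\theta$.

Summing these estimates and using~\eqref{eq:R},
\begin{equation}\label{eq:comp}
\K^\kappa_\lambda(\gamma)\le\lambda W^2+\lambda^2\bigl(\|p\|_\star^2-R_\kappa\bigr)+O(\lambda^3).
\end{equation}

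\smallskip\noindent\textbf{Step 4: Upper bound.}
By~\eqref{eq:weak} and~\eqref{eq:conv},
\[
\K^\kappa_\lambda(\gamma)\ge t_0+t_1+\lambda\int p\,\bigl(\Phi_0(x)-\Phi_1(y)\bigr)\,d\pi^\star=V(\lambda,\kappa)+2\lambda^2\|p\|_\star^2+o(\lambda^2).
\]
Comparison with~\eqref{eq:comp} gives $V(\lambda,\kappa)\le\lambda W^2-\lambda^2(\|p\|_\star^2+R_\kappa)+o(\lambda^2)$ along the subsequence. Since $\|p\|_\star^2\ge\Sigma$, this matches~\eqref{eq:lower}.
\end{proof}

\begin{corollary}[Action, endpoint error, and cycle loss]\label{cor:terms}
Let $0<\kappa<\infty$, and suppose that $\En^\kappa_\lambda(f_\lambda,g_\lambda)=V(\lambda,\kappa)+o(\lambda^2)$. Then, at $(f_\lambda,g_\lambda)$,
\[
\frac{W^2-\A}\lambda\to2(\Sigma+R_\kappa),\qquad\frac{\B}{\lambda^2}\to\Sigma+\|\theta\|_\star^2,\qquad\frac{\Cy}{\lambda^2}\to16\|w\|_\star^2\le\frac{W^2}{8\kappa^2}.
\]
\end{corollary}

\begin{proof}
For fixed $t>0$, use $(f_\lambda,g_\lambda)$ as a competitor for $V(t\lambda,\kappa)$. Theorem~\ref{thm:exp} gives
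\[
(t-1)\frac{W^2-\A}{\lambda}\le(t^2-1)(\Sigma+R_\kappa)+o(1).
\]
Let $\lambda\to0$, and then $t\to1$ from either side. This gives the first limit. Similarly, comparison with $V(\lambda,\kappa')$ gives
\[
(\kappa'-\kappa)\frac{\Cy}{\lambda^2}\ge R_\kappa-R_{\kappa'}+o(1)\ge\frac{\kappa'-\kappa}{16\kappa\kappa'}\|\xi_\kappa\|_\star^2+o(1),
\]
where we used $(h_\kappa,\xi_\kappa)$ as a competitor for $R_{\kappa'}$. Letting $\kappa'\to\kappa$ from either side gives the third limit. The second follows by subtraction and~\eqref{eq:R}. Finally, $\|\nabla c\|_\star^2=2W^2$, so the choice $h=c$ gives $16\kappa\|w\|_\star^2\le R_\kappa\le W^2/(8\kappa)$.
\end{proof}

\paragraph{Example.}
Let $\mu_0$ and $\mu_1$ be uniform on $[0,1]$ and $[0,2]$. On the graph $y=2x$ we have $c=x^2/2$ and $\varphi-\psi=-3x^2/2+\text{const}$. The tangential gradient of $h$ has squared length $\frac15|\frac d{dx}h(x,2x)|^2$. Expanding $c$ in a cosine series yields
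\[
\Sigma=\frac15,\qquad R_\kappa=\sum_{n\ge1}\frac2{\pi^2n^2(\pi^2n^2+80\kappa)} .
\]
Here $w\ne0$, since otherwise~\eqref{eq:EL} would give $\theta=0$ and $R_\kappa=0$. The order $\lambda^2$ for the cycle loss is therefore sharp.

\section{Finite Discriminator Levels \& Nonattainment}\label{sec:finite}

Let $\mathcal F,\mathcal G$ be uniformly dense in $C(\X;\X)$, as are the generator classes constructed in~\cite[Section~4.1]{xu}. Put
\[
V_m(\lambda,\kappa)=\inf_{\mathcal F\times\mathcal G}\En^\kappa_{\lambda,m}.
\]
Let $U_i$ be the interior of $\supp\mu_i$. We use the following condition.
\begin{itemize}
\item[(S)] $\mu_0(U_0)=\mu_1(U_1)=1$, the set $U_0$ is connected, and $R_0>0$.
\end{itemize}
The last requirement says that $\|T^\star(x)-x\|$ is not $\mu_0$-a.e.\ constant.

Condition (S) holds whenever both supports equal $\X$. Only $R_0>0$ needs proof. If $R_0=0$, then $c=W^2/2$ on $\supp\pi^\star$. Take $(\varphi,\psi)\in\Pot$, let $x$ minimize $\varphi$, and choose $y$ with $(x,y)\in\supp\pi^\star$. Then $\varphi(y)\le-\psi(y)=\varphi(x)-W^2/2$, a contradiction.

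\begin{theorem}[Value Gap and Nonattainment under Neural JSD]\label{thm:finite}
Let $0<\kappa<\infty$.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item For all $m$ and $\lambda$, $V_m(\lambda,\kappa)=V_m(\lambda,0)$. As $m\to\infty$, this value increases to $V(\lambda,0)$.
\item Under \textnormal{(S)}, as $\lambda\downarrow0$,
\[
V(\lambda,\kappa)-\lim_{m\to\infty}V_m(\lambda,\kappa)=\lambda^2(R_0-R_\kappa)+o(\lambda^2),\qquad R_0-R_\kappa\ge\frac{R_0^2}{R_0+W^2/(8\kappa)}>0.
\]
\item Under \textnormal{(S)}, there is $\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0)$ and all sufficiently large $m$, no pair of continuous maps attains the value $V_m(\lambda,\kappa)$ of $\En^\kappa_{\lambda,m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: The cycle loss disappears.}
By Theorem~\ref{thm:relax}, plans induced by continuous pairs are dense in $\Gamma$. Composition is continuous under uniform convergence of continuous maps, so plans induced by $\mathcal F\times\mathcal G$ are also dense. Given any pair $(f,g)$, choose $(f_n,g_n)\in\mathcal F\times\mathcal G$ with
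\[
\gamma[f_n,g_n]\rightharpoonup\bigl((\Id,f,\Id)_\#\mu_0,\ (\Id,g,\Id)_\#\mu_1\bigr).
\]
Then $\Cy(f_n,g_n)\to0$. By weak continuity, $\A$ and $\widehat\B_m$ converge to their values at $(f,g)$. Hence both $V_m(\lambda,\kappa)$ and $V_m(\lambda,0)$ equal the infimum of $\En^0_{\lambda,m}$ over all pairs. By Brenier's theorem,
\begin{equation}\label{eq:split}
V_m(\lambda,\kappa)=\sum_{i=0}^1\min_{P\in\mathcal P(\X)}F_m^i(P),\qquad F^i_m(P)=\frac\lambda2W_2^2(\mu_i,P)+\widehat{\JSD}_m(P,\mu_{1-i}).
\end{equation}
Likewise $V(\lambda,0)=\sum_i\min F^i$, where $F^i$ is defined with $\JSD$.

The continuous functions $F^i_m$ increase to $F^i$. If minimizers $P_m$ of $F_m^i$ converge to $P$ along a subsequence, then for each $r$,
\[
F_r^i(P)=\lim_mF_r^i(P_m)\le\lim_m\min F_m^i\le\min F^i .
\]
Letting $r\to\infty$ shows that $P$ minimizes $F^i$ and that the minima converge. This proves (i).

\smallskip\noindent\textbf{Step 2: The value without cycle loss.}
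Under (S), the potentials are unique almost everywhere, up to opposite constants. To see this, replace $\varphi$ by $\min_y[c(\cdot,y)-\psi(y)]$, which does not change it on $\supp\mu_0$. Then $\frac12\|x\|^2-\varphi$ is a finite convex function whose gradient is $T^\star$ $\mu_0$-a.e. The gradients of two such functions agree on a dense subset of $U_0$, and hence at all their common differentiability points in $U_0$. The functions thus differ by a constant on $U_0$, and $\psi$ is determined by $\varphi+\psi=c$ on $\supp\pi^\star$. Consequently,
\[
\Sigma+R_0=\Var_{\pi^\star}(\varphi-\psi)+\Var_{\pi^\star}(\varphi+\psi)=2\Var_{\mu_0}\varphi+2\Var_{\mu_1}\psi .
\]

Normalize $\int\psi\,d\mu_1=0$ and put $P_\lambda=(1-4\lambda\psi)\mu_1$. Take $D_\X$-Lipschitz optimal potentials $(\varphi_\lambda,\psi_\lambda)$ for $(\mu_0,P_\lambda)$, with $\int\psi_\lambda\,d\mu_1=0$. Their uniform cluster points lie in $\Pot$, so $\psi_\lambda\to\psi$ in $L^2(\mu_1)$. Moreover,
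\[
\tfrac12W_2^2(\mu_0,P_\lambda)=\int\varphi_\lambda\,d\mu_0+\int\psi_\lambda\,dP_\lambda\le\tfrac12W^2-4\lambda\int\psi\psi_\lambda\,d\mu_1 .
\]
With (J4), this gives $F^0(P_\lambda)\le\frac12\lambda W^2-2\lambda^2\Var_{\mu_1}\psi+o(\lambda^2)$. Add the symmetric bound for $F^1$ and use~\eqref{eq:lower}. We obtain
\begin{equation}\label{eq:zero}
V(\lambda,0)=\lambda W^2-\lambda^2(\Sigma+R_0)+o(\lambda^2).
\end{equation}
The expansion in (ii) now follows from Theorem~\ref{thm:exp}. The competitor $h=tc+(1-t)W^2/2$ gives $R_\kappa\le(1-t)^2R_0+t^2W^2/(8\kappa)$. Minimizing over $t$ completes (ii).

\smallskip\noindent\textbf{Step 3: Limits of minimizers.}
By~\eqref{eq:zero} and Theorem~\ref{thm:exp}, we can choose $\lambda_0\le(\log2)/D_\X^2$ such that
\begin{equation}\label{eq:strict}
V(\lambda,0)<V(\lambda,\infty)\qquad\text{for }0<\lambda<\lambda_0 .
\end{equation}
Fix such a $\lambda$. Suppose that continuous pairs $(f_m,g_m)$ attain $V_m(\lambda,\kappa)$ for infinitely many $m$. By~\eqref{eq:split}, $\Cy(f_m,g_m)=0$, the generated measures minimize $F_m^0$ and $F_m^1$, and $f_m,g_m$ are the Brenier maps onto them.

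Pass to a subsequence along which the generated measures converge to minimizers $P$ of $F^0$ and $Q$ of $F^1$. Brenier maps from a fixed source converge in measure when their targets converge~\cite[Corollary~5.23]{villani}. We may thus assume that $f_m\to f$ $\mu_0$-a.e.\ and $g_m\to g$ $\mu_1$-a.e., where $f$ and $g$ are the Brenier maps onto $P$ and $Q$. In particular, $\En^0_\lambda(f,g)=V(\lambda,0)$.

We claim that $P\ll\mu_1$. Write $P=a\mu_1+P_s$, and suppose that the singular part has mass $\delta>0$. Since $\int(1-a)_+\,d\mu_1\ge\delta$, there is $t\in(0,1]$ for which $P'=(a+t(1-a)_+)\mu_1$ has mass one. The function $j(\cdot,1)$ decreases on $[0,1]$, and $j(1,0)=\frac12\log2$. Hence replacing $P$ by $P'$ lowers the divergence by at least $\frac\delta2\log2$. Only mass $\delta$ is redirected, so the action term rises by at most $\frac\delta2\lambda D_\X^2$. This contradicts minimality. Likewise $Q\ll\mu_0$.

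\smallskip\noindent\textbf{Step 4: Cycle consistency passes to the limit.}
Write $g=\nabla\chi$ $\mu_1$-a.e., with $\chi$ finite and convex on $\R^d$. Since $P\ll\mu_1$, the following hold for $\mu_0$-a.e.\ $x$, with $y=f(x)$: the point $y$ lies in $U_1$, the gradient $\nabla\chi(y)$ exists and equals $g(y)$, the sequence $f_m(x)$ tends to $y$, and $g_m(f_m(x))=x$ for all $m$ in the subsequence.

Each $g_m$ is continuous and agrees $\mu_1$-a.e.\ with a monotone map, so it is monotone on $U_1$. For $y'\in U_1$ and large $m$, this gives $\langle x-g_m(y'),f_m(x)-y'\rangle\ge0$. In the limit,
\[
\langle x-\nabla\chi(y'),y-y'\rangle\ge0
\]
for $\mu_1$-a.e.\ $y'$, and hence on a dense subset of $U_1$. Let $y'\to y$ in this subset, with $(y-y')/\|y-y'\|$ tending to an arbitrary unit vector. Since $\nabla\chi(y')\to\nabla\chi(y)$, we get $x=g(y)$.

Together with the symmetric argument, this shows $\Cy(f,g)=0$. Then $V(\lambda,\infty)\le\En^0_\lambda(f,g)=V(\lambda,0)$, which contradicts~\eqref{eq:strict}.
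\end{proof}

In the situation of (iii), the larger of the two Lipschitz constants tends to infinity along every minimizing sequence. Otherwise the Arzel\`a--Ascoli theorem would produce a continuous minimizer.

The recovery conclusion of~\cite{xu} survives nonattainment. Its proof uses minimality only to obtain $\En^1_{\lambda,m}(f,g)\le\lambda W^2$, and it applies to every pair satisfying this inequality. Under (S), such pairs exist for small $\lambda$ by (i) and~\eqref{eq:zero}.

\subsection{Takeaway}

With universal generators and a fixed discriminator level, the cycle loss can be made arbitrarily small at negligible cost. The true divergence does charge for the necessary encoding, and~\eqref{eq:K} gives the exact amount.

The same formula shows how to close the gap. Use discriminators on $\X^2$ that satisfy (D), and let them compare $(f(X),g(f(X)))$ with $(Y,g(Y))$, and symmetrically. For $\kappa<\infty$, the resulting functionals are continuous on $\Gamma$ and increase to $\K^\kappa_\lambda$. By the density and monotonicity arguments of Step~1 above, their infima over $\mathcal F\times\mathcal G$ converge to $V(\lambda,\kappa)$.

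All our results concern population objectives. For the true divergence and $0<\kappa<\infty$, we have not determined when some optimal three-point plan is induced by maps.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:relu}}\label{app:relu}

\begin{proof}
\textbf{Step 1: Reduction to continuous maps.}
Let $\Pi$ be the metric projection onto $\X$, and let $\eta>0$. By the theorems of Lusin and Tietze, followed by composition with $\Pi$, there are $\tilde f,\tilde g\in C(\X;\X)$ with
\[
(\mu_0+g_\#\mu_1)(\tilde f\ne f)<\eta,\qquad(\mu_1+f_\#\mu_0)(\tilde g\ne g)<\eta .
\]
The triples defining $\gamma[\tilde f,\tilde g]$ and $\gamma[f,g]$ agree outside sets of measure $2\eta$. By (J3) and a diagonal argument, we may assume that $f$ and $g$ are continuous.

Every continuous function on $\R^d$ with finitely many polyhedral affine pieces is a ReLU network~\cite[Theorem~2.1]{abmm}. It therefore suffices to find such maps $f_n$, with values in $\X$, for which
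\[
f_n\to f\ \text{ uniformly on }\X,\qquad\limsup_n\JSD((f_n)_\#\mu_0,\mu_1)\le\JSD(f_\#\mu_0,\mu_1).
\]
The same construction applies to $g$, and the compositions then converge uniformly.

\smallskip\noindent\textbf{Step 2: Averaging over cubes.}
Let $\mathcal Q_n$ be the set of half-open dyadic cubes of side $2^{-n}$ contained in $\X$, and let $\mathsf u_Q$ be the uniform law on $Q$. Let $N_n$ be the kernel sending $y$ to $\mathsf u_Q$, where $Q\in\mathcal Q_n$ contains $y$. If no such cube exists, take a nearest one, breaking ties in a fixed order.

The kernel $N_n$ moves points by a distance that tends to zero uniformly, because $\X$ is the closure of its interior. Dyadic averages of an integrable function converge in $L^1$, and $\partial\X$ is a null set. Hence both $\mu_iN_n$ and $\sum_Q\mu_i(Q)\mathsf u_Q$ converge to $\mu_i$ in total variation.

\smallskip\noindent\textbf{Step 3: The piecewise affine map.}
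For $Q\in\mathcal Q_n$ with $\mu_0(Q)>0$, write
\[
\bigl(f_\#(\mu_0|_Q)\bigr)N_n=\mu_0(Q)\sum_{Q'}t_{QQ'}\mathsf u_{Q'} .
\]
Slice $Q$ into parallel slabs whose relative volumes are the positive numbers $t_{QQ'}$. Shrink each closed slab about its center by the factor $1-1/n$, and map the resulting box onto $\overline{Q'}$ by an affine bijection. The boxes are pairwise disjoint. By uniform continuity of $f$, the map so defined is uniformly within $o(1)$ of $f$ on them.

Triangulate a cube containing $\X$, with mesh at most $1/n$, so that every box is a union of simplices. At a vertex in a box use the value just defined. At any other vertex $z$ use $f(\Pi z)$. Let $f_n$ be the piecewise affine interpolant, extended to $\R^d$ by first projecting onto the large cube. It takes values in $\X$ by convexity, agrees with the affine maps on the boxes, and converges to $f$ uniformly on $\X$.

The boxes fill the fraction $(1-1/n)^d$ of their slabs. By Step~2, $(f_n)_\#\mu_0-(f_\#\mu_0)N_n$ therefore tends to zero in total variation. Properties (J3) and (J2) now give
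\[
\JSD((f_n)_\#\mu_0,\mu_1)=\JSD\bigl((f_\#\mu_0)N_n,\mu_1N_n\bigr)+o(1)\le\JSD(f_\#\mu_0,\mu_1)+o(1).\qedhere
\]
\end{proof}

\end{document}
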